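\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ba}{\mathrm{Bayes}}
\newcommand{\ML}{\mathrm{ML}}

\title{Asymptotic Accuracy of Latent-Variable Estimation\\
When the Clusters Have Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Mixtures and other hierarchical models are used to estimate latent labels,
and the error of the estimate can be measured by the Kullback-Leibler divergence.
For regular models, Yamazaki found that the leading error for a single label
is the same for the Bayes and maximum-likelihood methods,
whether or not the target's own observation is used in the fit.
We ask what replaces his formulas when the component densities jump at unknown positions,
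where the Fisher information does not exist.
We obtain the Bayes errors explicitly, for one label and for many.
Each edge contributes an average of a ratio of Hellinger integrals, or of its logarithm,
along the line $\mathrm{Re}\,s=1/2$ with weight $\pi/(2\cosh^2\pi t)$.
The same average gives the constant term of the marginal likelihood for densities with jumps.
Both equivalences of the regular case fail.
The Bayes method is strictly more accurate than maximum likelihood for a single label in the sample,
and leaving the target's observation out of the posterior increases the leading error.
In one dimension, this increase does not depend on the size of the jump in the observable density.
\end{abstract}

\section{Introduction}
A hierarchical model explains an observable variable $x$ through a latent variable $y$.
In cluster analysis, $y$ is the label of the component that produced $x$,
and it is the quantity that we want to know.
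Clusters often have sharp boundaries.
For example, consider the following mixture on the unit cube:
\begin{align*}
p(x|w)=\pi_1+\sum_{k=2}^K\pi_k\,\mathcal N_{Q_k}(x|\mu_k,\Sigma_k).
\end{align*}
The first component is a uniform background,
and $\mathcal N_{Q_k}$ is a Gaussian density truncated to an unknown box $Q_k$.
The density is smooth in the weights, means and covariances,
but not in the positions of the faces of the boxes.
We call such a face an \emph{edge}.
Edges also occur when a threshold on $x$ changes the frequencies of the labels.

The accuracy of label estimation has been studied by Yamazaki.
He distinguishes the joint estimation of all labels in the sample (Type I),
the estimation of one of them (Type II),
and the estimation of the label of a new observation that is not used in the fit (Type III).
In a regular model, the Bayes error of Type I is a log-determinant of Fisher information matrices,
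and the maximum-likelihood errors are given by a trace \cite{Y14}.
The Bayes errors of Types II and III are given by the same trace \cite{Y15}.
Thus, all four single-variable estimations tie,
and the Bayes method gains only when there are many targets.
Joint estimation has also been analyzed for models that are analytic but redundant \cite{Yred,Ymulti}.
None of these results covers edges.

Densities with jumps have a long history in parameter estimation \cite{CR,IH}.
An edge is estimated at rate $1/n$, and its limiting likelihood ratio is driven by a Poisson process.
Smooth parameters add an independent Gaussian factor \cite{CH}.
It is well known that Bayes estimators of the position of an edge are efficient,
while the maximum-likelihood estimator in general is not.
The limiting risks are expectations of functionals of the Poisson process,
and they have been studied by approximation and simulation \cite{D,DN}.
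For the logarithmic loss, the expansion of the marginal likelihood due to Clarke and Barron \cite{CB}
was extended by Ghosal and Samanta \cite{GS} to nonregular families
whose posterior has an exponential limit, such as the uniform distribution on $[0,\theta]$.
When the density is positive on both sides of the jump,
the shape of the posterior remains random in the limit, and that result does not apply.

In this paper, we ask what the trace and the log-determinant become in a model with edges,
and whether the four single-variable estimations still tie.
To our knowledge, this question has not been considered.
It is not settled by the fast rate at which edges are estimated:
a target falls in the uncertain zone of an edge with probability of order $1/n$,
and it then suffers an error of order one.
We calculate the resulting coefficients of the Bayes method
for any number of edges and smooth parameters, in any dimension.
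We also identify the maximum-likelihood coefficients,
and we evaluate them in closed form when $x$ is one dimensional.
The comparison shows that the tie in \cite{Y15} depends on smoothness
and is not a general property of single-variable estimation.

Section \ref{sec:form} defines the model and the error functions,
and Section \ref{sec:prev} recalls the regular case.
Section \ref{sec:main} states and proves the results,
and Section \ref{sec:dis} gives examples and an interpretation.
Two technical lemmas are proved in the Appendix.

\section{Estimations of Latent Variables in a Model with Edges}
\label{sec:form}
\subsection{Formulation of the Model}
Let $x\in[0,1]^M$ and $y\in\{1,\dots,K\}$.
The parameter is $w=(v,\theta)\in W\subset R^d\times R^J$, where $W$ is compact and convex.
We allow $d=0$.
For $1\le j\le J$, let $\kappa_j(x)$ be one of the coordinates of $x$.
The $j$th edge is the hyperplane $\kappa_j(x)=\theta_j$.
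The edges cut the cube into cells, and $\sigma(x,\theta)$ denotes the cell containing $x$.
The model is
\begin{align*}
p(x,y|w)=f_{\sigma(x,\theta)}(x,y|w),\qquad p(x|w)=\sum_yp(x,y|w).
\end{align*}
A point lying exactly on an edge is given to an adjacent cell with the largest value of $\sum_yf_\sigma(x,y|w)$.
Then $p(x|w)$ is upper semicontinuous in $w$, and the likelihood attains its maximum.

The data $(x_i,y_i)$ are i.i.d.\ with density $q(x,y)=p(x,y|w^*)$, where $w^*=(v^*,\theta^*)$.
Let $\Gamma_j=\{x\in[0,1]^M:\kappa_j(x)=\theta_j^*\}$, with its surface measure $dz$.
For $M=1$, this is a single point of mass one.
For $z\in\Gamma_j$, let $a_y(z)$ and $b_y(z)$ be the limits of $q(x,y)$
from the left ($\kappa_j(x)<\theta_j^*$) and from the right, respectively. We write
\begin{align*}
a=\sum_ya_y,\qquad b=\sum_yb_y,\qquad \bar a_y=\frac{a_y}{a},\qquad \bar b_y=\frac{b_y}{b}.
\end{align*}
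Thus, $\bar a$ and $\bar b$ are the label distributions on the two sides of the edge.
Let $I_X$ and $I_{XY}$ be the $d\times d$ Fisher information matrices of $p(x|w)$ and $p(x,y|w)$
with respect to $v$ at $w^*$, and put
\begin{align*}
I_{Y|X}=I_{XY}-I_X,\qquad I_\alpha=I_X+\alpha I_{Y|X}\quad(0\le\alpha\le1).
\end{align*}

We make the following assumptions.
\begin{description}
\item[(A1)] For all $w\in W$, the edges are distinct and $0<\theta_j<1$,
so the cells have a fixed index set.
Each $f_\sigma(\cdot,y|\cdot)$ is either identically zero,
or positive and $C^3$ on a neighborhood of $[0,1]^M\times W$.
In the latter case, we say that the label $y$ is \emph{possible} in the cell $\sigma$.
Every cell has a possible label.
\item[(A2)] The point $w^*$ is interior to $W$, and it is the only $w$ with $p(x|w)=q(x)$ almost everywhere.
The matrix $I_X$ is positive definite.
The prior density $\varphi$ is continuous and positive on $W$.
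\item[(A3)] Every edge has a nonzero net jump $\delta_j=\int_{\Gamma_j}(b-a)dz$.
\end{description}
Assumption (A2) excludes label switching, as is also done in \cite{Y15}.
By (A1), individual components may vanish beyond an edge, but $p(x|w)$ is positive,
so $p(y|x,w)$ is always defined.

\subsection{The Estimations and their Error Functions}
We use the definitions of \cite{Y14,Y15}.
Let $L(w)=\prod_{i=1}^np(x_i|w)$.
In the Bayes method, let $\Pi$ be the posterior, with density proportional to $L(w)\varphi(w)$.
In the maximum-likelihood (ML) method, let $\Pi$ be the point mass at a maximizer of $L$,
selected measurably and without regard to the order of the data.
The error for $m$ labels in the sample is
\begin{align*}
D(n,m)=\frac1mE\bigg[\ln\frac{\prod_{i=1}^mq(y_i|x_i)}{\int\prod_{i=1}^mp(y_i|x_i,w)\Pi(dw)}\bigg].
\end{align*}
The errors of Types I, II and II$'$ are
\begin{align*}
D_{\rm I}(n)=D(n,n),\qquad D_{\rm II}(n)=D(n,1),\qquad D_{\rm II'}(n)=D(n,\lfloor\alpha n\rfloor),
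\end{align*}
where $0<\alpha\le1$. The error of Type III is
\begin{align*}
D_{\rm III}(n)=E\bigg[\ln\frac{q(y_{n+1}|x_{n+1})}{\int p(y_{n+1}|x_{n+1},w)\Pi(dw)}\bigg].
\end{align*}
For each error function, we call $c=\lim_{n\to\infty}nD(n)$ its coefficient,
and we indicate the type and the method by a subscript and a superscript.
Type I is the case $\alpha=1$ of Type II$'$.
In the ML method, $D(n,m)$ does not depend on $m$.

\section{Previous Results on the Regular Case}
\label{sec:prev}
Define
\begin{align*}
c_0=\frac12\mathrm{Tr}[I_{Y|X}I_X^{-1}],\qquad
c_0(\alpha)=\frac1{2\alpha}\ln\det[I_\alpha I_X^{-1}].
\end{align*}
\begin{theorem}[Yamazaki \cite{Y14,Y15}]
\label{th:prev}
In a regular model, which has no edges, $c^\Ba_{\rm II'}(\alpha)=c_0(\alpha)$ and
\begin{align*}
c^\Ba_{\rm II}=c^\Ba_{\rm III}=c^\ML_{\rm II}=c^\ML_{\rm III}=c_0.
\end{align*}
\end{theorem}
Since $I_{Y|X}$ is positive semidefinite,
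$c_0(\alpha)$ is nonincreasing in $\alpha$, and it tends to $c_0$ as $\alpha\to0$.
We quote Theorem \ref{th:prev} for comparison only; the proofs below do not use it.

\section{Main Results}
\label{sec:main}
\subsection{Asymptotic Errors in a Model with Edges}
We first define the quantities that replace the Fisher information.
For $0<\mathrm{Re}\,s<1$, let
\begin{align*}
\eta_s(a,b)=sa+(1-s)b-a^sb^{1-s},\qquad
\Delta_s=1-\sum_y\bar a_y^{\,s}\,\bar b_y^{\,1-s},
\end{align*}
where $0^s=0$. For each edge $\Gamma=\Gamma_j$, define
\begin{align*}
H_X(s)&=\int_\Gamma\eta_s(a,b)dz,&
H_{XY}(s)&=\int_\Gamma\sum_y\eta_s(a_y,b_y)dz,\\
H_{Y|X}(s)&=\int_\Gamma a^sb^{1-s}\Delta_s\,dz,&
G(s)&=\int_\Gamma\eta_s(a,b)\Delta_s\,dz.
\end{align*}
Then $H_{Y|X}=H_{XY}-H_X$, and we put $H_\alpha=H_X+\alpha H_{Y|X}$.
We omit the index $j$ and write $\sum_{\rm edges}$ for the sum over it.
Since $\mathrm{Re}\,\eta_s\ge\eta_{\mathrm{Re}\,s}$,
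H\"older's inequality and (A3) give
\begin{align}
\mathrm{Re}\,H_\alpha(s)\ge H_\alpha(\mathrm{Re}\,s)\ge H_X(\mathrm{Re}\,s)>0.\label{eq:pos}
\end{align}
Finally, define the average
\begin{align*}
\langle g\rangle=\int_{-\infty}^\infty g\Big(\frac12+it\Big)\frac{\pi\,dt}{2\cosh^2\pi t}.
\end{align*}
The weight is a probability density.
Logarithms take their principal values, and all averages below are real by conjugate symmetry.

Our first result concerns the marginal likelihood of a sample in which $m$ labels are given:
\begin{align*}
F(n,m)=-E\bigg[\ln\int\prod_{i\le m}\frac{p(x_i,y_i|w)}{q(x_i,y_i)}
\prod_{m<i\le n}\frac{p(x_i|w)}{q(x_i)}\,\varphi(w)dw\bigg].
\end{align*}
\begin{theorem}
\label{th:F}
Let $0\le\alpha\le1$, and let $\gamma$ be Euler's constant. Then
\begin{align*}
F(n,\lfloor\alpha n\rfloor)={}&\frac d2\ln\frac n{2\pi e}+\frac12\ln\det I_\alpha-\ln\varphi(w^*)\\
&+\sum_{\rm edges}\big\{\ln n+\langle\ln H_\alpha\rangle+\gamma-1\big\}+o(1).
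\end{align*}
\end{theorem}
For $\alpha=0$, this extends the formula of \cite{CB} to densities with two-sided jumps.
The next two theorems give the error functions.
\begin{theorem}
\label{th:Bayes}
The coefficients of the Bayes method are
\begin{align}
c^\Ba_{\rm II'}(\alpha)&=c_0(\alpha)+\frac1\alpha\sum_{\rm edges}\Big\langle\ln\frac{H_\alpha}{H_X}\Big\rangle,\label{eq:c1}\\
c^\Ba_{\rm II}&=c_0+\sum_{\rm edges}\Big\langle\frac{H_{Y|X}}{H_X}\Big\rangle,\label{eq:c2}\\
c^\Ba_{\rm III}&=c^\Ba_{\rm II}+\sum_{\rm edges}\Big\langle\frac{G}{H_X}\Big\rangle.\label{eq:c3}
\end{align}
If $M=1$, then, with the summands extended by continuity,
\begin{align}
c^\Ba_{\rm III}-c^\Ba_{\rm II}
=\sum_{\rm edges}\bigg\{1-\sum_y\frac{\bar a_y\bar b_y}{\bar a_y-\bar b_y}\ln\frac{\bar a_y}{\bar b_y}\bigg\}.\label{eq:gap}
\end{align}
\end{theorem}
\begin{theorem}
\label{th:ML}
If two cells have different sets of possible labels,
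then $D^\ML_{\rm II}(n)=D^\ML_{\rm III}(n)=\infty$ for all large $n$.
Otherwise, each of $c^\ML_{\rm II}$ and $c^\ML_{\rm III}$ is $c_0$ plus a finite term for each edge,
given by Eqs.~\ref{eq:MLrule} and \ref{eq:shift} below.

When $M=1$, name the sides of the edge so that $a<b$, and put
$\delta=b-a$, $\lambda=\ln(b/a)$ and $k=\delta-\lambda a$.
The term of the edge is then
\begin{align}
a\bigg\{\frac{a\lambda^2}{2k^2}+\frac{\ln\chi}{k}-\frac b{\delta^2}+\frac{b^2k}{\chi\delta^4}\bigg\}\KL(\bar a\|\bar b)
+\frac{b^2(b\delta-\lambda a^2)}{\chi\delta^4}\KL(\bar b\|\bar a),\label{eq:ML1}
\end{align}
where $\chi=b/a$ for Type II and $\chi=1$ for Type III.
\end{theorem}
We say that an edge \emph{changes the labels} if $\bar a\ne\bar b$ on a part of it with positive measure.
\begin{corollary}
\label{cor:order}
If no edge changes the labels, the coefficients are those of Theorem \ref{th:prev}.
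Otherwise, $c^\Ba_{\rm II'}(\alpha)$ is strictly decreasing in $\alpha$,
it tends to $c^\Ba_{\rm II}$ as $\alpha\to0$, and
\begin{align*}
c^\Ba_{\rm I}<c^\Ba_{\rm II}<\min\{c^\ML_{\rm II},\,c^\ML_{\rm III}\}.
\end{align*}
Moreover, $c^\Ba_{\rm II}\le c^\Ba_{\rm III}$.
This inequality is strict exactly when both $\bar a\ne\bar b$ and $a\ne b$
hold on a part of some edge with positive measure.
\end{corollary}

\subsection{The Limit Experiment at an Edge}
\label{sec:limit}
Fix an edge and $\alpha\in[0,1]$.
A data point near the edge carries a mark $\omega=(z,y)\in\Gamma\times\{0,1,\dots,K\}$,
where $y=0$ means that the label is not given.
Put $\mathfrak a(z,0)=(1-\alpha)a(z)$ and $\mathfrak a(z,y)=\alpha a_y(z)$ for $y\ge1$,
and define $\mathfrak b$ in the same way.
Then $\int(\mathfrak b-\mathfrak a)d\omega=\delta$ and $\int\eta_s(\mathfrak a,\mathfrak b)d\omega=H_\alpha(s)$.

Let $P_u$ be the law of a Poisson process $N$ of points $(r,\omega)$, $r\in R$,
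with intensity $\mathfrak a(\omega)$ for $r<u$ and $\mathfrak b(\omega)$ for $r>u$.
Unless stated otherwise, $N$ has the law $P_0$. Define
\begin{align}
\Lambda(u)=e^{\delta u}\prod_{0<r<u}\frac{\mathfrak a(\omega)}{\mathfrak b(\omega)}\quad(u\ge0),\qquad
\Lambda(u)=e^{\delta u}\prod_{u<r<0}\frac{\mathfrak b(\omega)}{\mathfrak a(\omega)}\quad(u<0),\label{eq:Lambda}
\end{align}
where the products run over the points of $N$ and may vanish. The integrals
\begin{align*}
A=\int_0^\infty\Lambda(u)du,\qquad B=\int_{-\infty}^0\Lambda(u)du
\end{align*}
are independent. The following lemma is the source of the explicit formulas.
\begin{lemma}
\label{lem:key}
Almost surely, $0<A,B<\infty$. For $0<\mathrm{Re}\,s<1$,
\begin{align}
E[A^sB^{1-s}]&=\frac{\pi s(1-s)}{H_\alpha(s)\sin\pi s},\label{eq:mixed}\\
E[\ln(A+B)]&=1-\gamma-\langle\ln H_\alpha\rangle.\label{eq:log}
\end{align}
\end{lemma}
The proof starts from the standard moment recurrence for exponential functionals of L\'evy processes \cite{CPY,MZ}.
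Its general solution involves the Wiener-Hopf factors \cite{PS,MS}, but we will not need them.
The uniform law that appears on the way is known in the Brownian case \cite{NK},
and related beta laws are given in \cite{Alili}.
The Poisson integral for a strip is used as in \cite{Hir}.

\medskip\noindent{\bf Proof.}
Write $H=H_\alpha$. The exponential formula for Poisson processes gives, for $u>0$,
\begin{align*}
E[\Lambda(u)^s]=e^{-uH(s)},\qquad E[\Lambda(-u)^s]=e^{-uH(1-s)},\qquad E[\Lambda(\pm u)]\le1.
\end{align*}
We can write $A=\sum_{l\ge0}\Lambda(l)A'_l$,
where $A'_l$ is independent of $\Lambda(l)$ and has mean at most one.
Hence $E[A^s]\le\sum_le^{-lH(s)}<\infty$ for $0<s<1$.
Also, $A\ge e^{-|\delta|}\min(1,r_1)$, where the first positive point $r_1$ is exponentially distributed.
The same arguments apply to $B$.
Therefore, $\mu(s)=E[A^s]$ and $\nu(s)=E[B^s]$ are holomorphic in $|\mathrm{Re}\,s|<1$
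and bounded on closed substrips.

Let $A_u=\int_u^\infty\Lambda$.
On the event $\Lambda(u)>0$, the ratio $A_u/\Lambda(u)$ is an independent copy of $A$.
We take expectations in
\begin{align*}
A^s=s\int_0^\infty\Lambda(u)A_u^{s-1}1\{\Lambda(u)>0\}du,
\end{align*}
and in the corresponding identity for $B^{1-s}$. For $0<\mathrm{Re}\,s<1$, this gives
\begin{align}
H(s)\mu(s)=s\mu(s-1),\qquad H(s)\nu(1-s)=(1-s)\nu(-s).\label{eq:rec}
\end{align}
It follows that $\mu(s)\nu(-s)\sin(\pi s)/(\pi s)$ takes the same value at $s$ and at $s-1$.
It therefore extends to an entire function with period one, which is $O(e^{\pi|\mathrm{Im}\,s|})$.
As a function of $e^{2\pi is}$, it has removable singularities at $0$ and $\infty$, so it is constant. Thus,
\begin{align}
\mu(s)\nu(-s)=\frac{\pi s}{\sin\pi s}\qquad(|\mathrm{Re}\,s|<1).\label{eq:unif}
\end{align}
Equations \ref{eq:rec} and \ref{eq:unif} give Eq.~\ref{eq:mixed}.

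Equation \ref{eq:unif} is the Mellin transform of $A/B$, and it shows that $A/(A+B)$ is uniform on $(0,1)$.
Hence $E[\ln(A+B)]=E[\ln A]+1$.
It also shows that $\mu$ has no zeros.
So $\ln|\mu|$ is harmonic, and since $\mu$ and $\nu$ are bounded,
it is $O(1+|\mathrm{Im}\,s|)$ on $|\mathrm{Re}\,s|\le1/2$.
For real $\xi\in(-1/2,1/2)$, the Poisson formula for this strip reads
\begin{align*}
\ln\mu(\xi)=\sum_\pm\int\ln\Big|\mu\Big(\pm\frac12+it\Big)\Big|\,\frac{\cos\pi\xi}{2(\cosh\pi t\mp\sin\pi\xi)}dt.
\end{align*}
Differentiating at $\xi=0$ and using Eq.~\ref{eq:rec}, we obtain
\begin{align*}
E[\ln A]=\Big\langle\ln\Big|\frac{\mu(s)}{\mu(s-1)}\Big|\Big\rangle=\langle\ln s\rangle-\langle\ln H\rangle.
\end{align*}
This argument is valid for any two distinct, nonzero, integrable intensities.
If they have unit mass and disjoint supports, then $H=1$ and $A$ is standard exponential.
Hence $\langle\ln s\rangle=-\gamma$, which proves Eq.~\ref{eq:log}. \hfill$\Box$

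\medskip
Next, we consider the estimation of one label in this experiment, with $\alpha=0$.
A \emph{rule} $\psi(N,z)$ is a label distribution for a target at $(0,z)$.
For a target at $(r,z)$, the rule is applied to the shifted configuration $N-r$.
Its risk is
\begin{align*}
\mathcal R(\psi)=\int_\Gamma E\bigg[a\int_{-\infty}^0\KL(\bar a\|\psi(N-r,z))dr
+b\int_0^\infty\KL(\bar b\|\psi(N-r,z))dr\bigg]dz.
\end{align*}
Since $a,b>0$, the laws $P_u$ are equivalent, and $dP_u/dP_0=\Lambda(u)$.
The configuration $N-r$ has the law $P_{-r}$,
so $E[g(N-r)]=E[\Lambda(-r)g(N)]$ for $g\ge0$.
Integration over $r$ gives
\begin{align}
\mathcal R(\psi)=\int_\Gamma E\big[Aa\,\KL(\bar a\|\psi(N,z))+Bb\,\KL(\bar b\|\psi(N,z))\big]dz.\label{eq:shift}
\end{align}
This is the invariance argument of Pitman \cite{Pit}; see \cite{DY} for a similar exchange of a shift and a tilt.

Let $S_+=\sup_{u>0}\Lambda(u)$ and $S_-=\sup_{u<0}\Lambda(u)$.
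Put $\chi=b(z)/a(z)$ for Type II and $\chi=1$ for Type III.
The four rules that we need are
\begin{align}
\psi^\Ba&=\frac{A\bar a+\chi B\bar b}{A+\chi B},\label{eq:Brule}\\
\psi^\ML&=\bar a\ \text{ if }S_+>\chi S_-,\qquad \psi^\ML=\bar b\ \text{ otherwise.}\label{eq:MLrule}
\end{align}
The tie $S_+=\chi S_-$ has probability zero.
Indeed, $\Lambda(u)\to0$ as $|u|\to\infty$ by the law of large numbers.
If $\delta>0$, then $S_+$ is the left limit of $\Lambda$ at one of the positive points.
Each of these limits has a continuous law, because the positions are independent of the marks.
So $S_+$ has no atoms, and it is independent of $S_-$.
If $\delta<0$, the two sides exchange roles.

\subsection{Proof of Theorem \ref{th:F}}
We use the local coordinates $w=w^*+(h/\sqrt n,u/n)$ and put $\rho=|h|^2+|u|$.
Let $\Lambda_{n,m}(h,u)$ be the product of likelihood ratios in the definition of $F(n,m)$,
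extended by zero outside $W$.
In the proofs, $n$ is large, and $c$ and $C$ without indices are positive constants that may change from line to line.
The next two lemmas are versions of standard facts \cite{IH,CH}.
We prove them in the Appendix in the form that we need.
\begin{lemma}
\label{lem:env}
There are functions $T_n\ge0$ of $x_1,\dots,x_n$, with $\sup_nE[T_n^p]<\infty$ for every $p\ge1$, such that
\begin{align*}
-C\rho-T_n\le\ln\Lambda_{n,0}(h,u)\le-c\rho+T_n\qquad\text{for all }w\in W.
\end{align*}
\end{lemma}
\begin{lemma}
\label{lem:local}
Let $m=\lfloor\alpha n\rfloor$, and let
\begin{align*}
\Lambda_\infty(h,u)=\exp\Big(h^\top V-\frac12h^\top I_\alpha h\Big)\prod_{j=1}^J\Lambda_j(u_j),
\end{align*}
where $V\sim\mathcal N(0,I_\alpha)$ and the processes $\Lambda_j$ of Eq.~\ref{eq:Lambda} are independent.
Let $Q$ range over finitely many products of open intervals, which may be unbounded.

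(i) The integrals $\int_Q(1,h)\Lambda_{n,m}\varphi\,dh\,du$ converge jointly in law
to $\varphi(w^*)\int_Q(1,h)\Lambda_\infty\,dh\,du$.

(ii) If $\alpha=0$, the suprema $\sup_Q\Lambda_{n,0}$ converge jointly in law to $\sup_Q\Lambda_\infty$.
The $h$-coordinate of a maximizer of $\Lambda_{n,0}$ converges in law to $I_X^{-1}V$.
The latter remains true if $\Lambda_{n,0}$ is multiplied by a factor
whose logarithm is uniformly bounded and tends to zero uniformly on bounded sets.
\end{lemma}

Let $U_{n,m}=\int\Lambda_{n,m}\varphi\,dh\,du$, so that
$F(n,m)=(d/2+J)\ln n-E[\ln U_{n,m}]$.
By Lemma \ref{lem:local}, $\ln U_{n,m}$ converges in law to
\begin{align*}
\ln\varphi(w^*)+\frac d2\ln2\pi-\frac12\ln\det I_\alpha+\frac12V^\top I_\alpha^{-1}V+\sum_{\rm edges}\ln(A+B).
\end{align*}
By Eq.~\ref{eq:log}, the expectation of this limit gives the stated constant.
It remains to show that $\ln U_{n,m}$ is bounded in $L^2$.

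Summing over the labels, we have
\begin{align}
E[\Lambda_{n,m}\,|\,x_1,\dots,x_n]\le\Lambda_{n,0}.\label{eq:super}
\end{align}
Hence $E[U_{n,m}/U_{n,0}]\le1$.
Together with $U_{n,0}\le Ce^{T_n}$, this bounds the positive part of $\ln U_{n,m}$.

For the negative part, let $e_n=\min\{1,\,n\min_{i,j}|\kappa_j(x_i)-\theta_j^*|\}$.
A union bound gives $P(e_n<\varepsilon)\le C\varepsilon$.
If $|h|\le1$ and all $|u_j|<e_n$, no data point changes its cell.
Taylor's formula then gives $\ln\Lambda_{n,m}\ge-|V_n|-C$,
where $V_n=\nabla_h\ln\Lambda_{n,m}(0,0)$ has mean zero and bounded variance.
Therefore, $\ln U_{n,m}\ge J\ln e_n-|V_n|-C$, which completes the proof.

\subsection{Proof of Theorem \ref{th:Bayes}}
In the Bayes method, $mD(n,m)=F(n,m)-F(n,0)$.
So Theorem \ref{th:F} gives Eq.~\ref{eq:c1}.
Its remainder is too large for $m=1$, and we treat the single-variable estimations directly.
\begin{lemma}
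\label{lem:single}
For Types II and III, the Bayes coefficient is $c_0+\sum_{\rm edges}\mathcal R(\psi^\Ba)$.
If all cells have the same possible labels,
the ML coefficient is $c_0+\sum_{\rm edges}\mathcal R(\psi^\ML)$, and it is finite.
\end{lemma}
{\bf Proof.}
Both $D_{\rm II}(n+1)$ and $D_{\rm III}(n)$ have the form $\int q(x)E[\ell_n(x)]dx$, where
\begin{align*}
\ell_n(x)=\KL\Big(q(\cdot|x)\,\Big\|\int p(\cdot|x,w)\Pi_x(dw)\Big).
\end{align*}
Here $\Pi_x$ has density proportional to $g_x\Lambda_{n,0}\varphi$ in the Bayes method,
and it is the point mass at a maximizer of $g_x\Lambda_{n,0}$ in the ML method.
The factor $g_x(w)$ is $p(x|w)/q(x)$ for Type II and one for Type III.
Since $\ln g_x$ is uniformly bounded, Lemma \ref{lem:env} holds for $g_x\Lambda_{n,0}$ with $T=T_n+C\ge1$.

\emph{A uniform bound.}
Let $r=n\min_j|\kappa_j(x)-\theta_j^*|>0$,
and let $\varepsilon$ be the $\Pi_x$-probability that $\sigma(x,\theta)\ne\sigma(x,\theta^*)$.
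In both methods, Lemma \ref{lem:env} gives $\Pi_x(\rho\ge R)\le Ce^{2T-cR}$.
A change of cell requires $\rho\ge r$, so
\begin{align*}
\varepsilon\le\min\{1,Ce^{2T-cr}\}\le CT^2(1+r)^{-2}.
\end{align*}
If the cell is unchanged, then $\KL(q(\cdot|x)\|p(\cdot|x,w))\le C|w-w^*|^2\le C\rho/n$.

In the Bayes method, the cell is unchanged on the part of $\{\rho\le1\}$ where every edge moves away from $x$.
This part has a fixed volume.
Hence $1-\varepsilon\ge ce^{-2T}$, and so $-\ln(1-\varepsilon)\le CT\varepsilon$.
For the same reason, the tail bound on $\rho$ also holds conditionally on an unchanged cell,
and the conditional mean of $\rho$ is at most $CT$.
By convexity, $\ell_n(x)\le-\ln(1-\varepsilon)+CT/n$.
In the ML method, $\rho\le CT$ at the maximizer,
and the loss is bounded when the cells have the same possible labels.
Thus, $\ell_n(x)\le C\varepsilon+CT/n$. In all cases,
\begin{align}
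\ell_n(x)\le CT^3\big\{n^{-1}+(1+r)^{-2}\big\}.\label{eq:dom}
\end{align}

\emph{Targets with $r>\sqrt n$.}
Fix $x$ off the true edges.
Then $n\varepsilon\to0$ in probability, and $g_x\to1$ uniformly on bounded sets of $(h,u)$.
Let $\bar h$ be the mean of $h$ under $\Pi_x$.
It converges in law to $I_X^{-1}V\sim\mathcal N(0,I_X^{-1})$ by Lemmas \ref{lem:env} and \ref{lem:local}.
The estimated probability of $y$ is
\begin{align*}
q(y|x)+n^{-1/2}\,\bar h^\top\nabla_vp(y|x,w^*)+O_p(n^{-1}),
\end{align*}
and the labels with $q(y|x)=0$ receive a total mass of at most $\varepsilon$.
So $n\ell_n(x)=\frac12\bar h^\top I(x)\bar h+o_p(1)$,
where $I(x)$ is the Fisher information of $p(\cdot|x,w)$ with respect to $v$.
By Eq.~\ref{eq:dom}, $n\ell_n(x)\le CT^3$ in this region.
We may therefore take expectations and integrate over $x$.
Since $\int q(x)I(x)dx=I_{Y|X}$, the region contributes $c_0$.

\emph{Targets with $r\le\sqrt n$.}
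Assign $x$ to its nearest edge $j$, and let $z$ be its projection on $\Gamma_j$.
We now give $r$ a sign, so that $\kappa_j(x)=\theta_j^*+r/n$ and $n\,dx=dr\,dz$.
Fix $r\ne0$ and a point $z$ that lies on no other edge.
Uniformly on bounded sets of $(h,u)$,
$p(x,y|w)$ tends to $a_y(z)$ for $u_j>r$ and to $b_y(z)$ for $u_j<r$.
We apply Lemma \ref{lem:local} to these two half-spaces, and use Lemma \ref{lem:env} to discard large $\rho$.
The factors belonging to $h$ and to the other edges cancel.
The Bayes estimate mixes $\bar a$ and $\bar b$ in the limiting ratio
$\int_r^\infty\Lambda_j:\chi\int_{-\infty}^r\Lambda_j$.
The ML estimate selects a side by comparing $\sup_{u>r}\Lambda_j$ with $\chi\sup_{u<r}\Lambda_j$,
and these are almost surely different.
Thus, the estimate converges in law to $\psi(N-r,z)$, with $\psi$ as in Eq.~\ref{eq:Brule} or \ref{eq:MLrule}.

This limit is positive on every label that is possible at $x$, so $\ell_n(x)$ also converges in law.
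By Eq.~\ref{eq:dom}, $\ell_n(x)\le CT^3(1+|r|)^{-2}$ in this region.
Uniform integrability and dominated convergence show that the edge contributes $\mathcal R(\psi)<\infty$. \hfill$\Box$

\medskip
We now evaluate $\mathcal R(\psi^\Ba)$.
For $p,p'\ge0$, let $\Theta(p,p')=p\ln(1+p'/p)$, with $\Theta(0,p')=0$.
Mellin inversion of $\int_0^\infty\ln(1+x)x^{-s-1}dx=\pi/(s\sin\pi s)$ gives
\begin{align*}
\Theta(p,p')=\int\frac{p^sp'^{\,1-s}}{2(1-s)\cosh\pi t}dt,\qquad
\Theta(p',p)=\int\frac{p^sp'^{\,1-s}}{2s\cosh\pi t}dt,
\end{align*}
where $s=1/2+it$. Since $E[\sqrt{AB}]<\infty$, Fubini's theorem and Eq.~\ref{eq:mixed} yield
\begin{align*}
E[\Theta(Ap,Bp')]=\Big\langle\frac{s\,p^sp'^{\,1-s}}{H_\alpha}\Big\rangle,\qquad
E[\Theta(Bp',Ap)]=\Big\langle\frac{(1-s)p^sp'^{\,1-s}}{H_\alpha}\Big\rangle.
\end{align*}
We keep $\alpha$ general here for later use.
From Eq.~\ref{eq:Brule},
\begin{align*}
A\,\KL(\bar a\|\psi^\Ba)&=\Theta(A,\chi B)-\sum_y\Theta(A\bar a_y,\chi B\bar b_y),\\
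\chi B\,\KL(\bar b\|\psi^\Ba)&=\Theta(\chi B,A)-\sum_y\Theta(\chi B\bar b_y,A\bar a_y).
\end{align*}
Therefore,
\begin{align}
&E\big[Aa\,\KL(\bar a\|\psi^\Ba)+Bb\,\KL(\bar b\|\psi^\Ba)\big]\nonumber\\
&\qquad=\Big\langle\frac{\{sa\chi^{1-s}+(1-s)b\chi^{-s}\}\Delta_s}{H_\alpha}\Big\rangle.\label{eq:eval}
\end{align}
The expression in braces is $a^sb^{1-s}$ for $\chi=b/a$,
and it is $a^sb^{1-s}+\eta_s(a,b)$ for $\chi=1$.
Setting $\alpha=0$ and integrating over $\Gamma$, we obtain Eqs.~\ref{eq:c2} and \ref{eq:c3} from Eq.~\ref{eq:shift}.

If $M=1$, then $G/H_X=\Delta_s$.
The weight in $\langle\cdot\rangle$ is a logistic density with characteristic function $(\xi/2)/\sinh(\xi/2)$.
Hence $\langle p^sp'^{\,1-s}\rangle=pp'\ln(p/p')/(p-p')$, which proves Eq.~\ref{eq:gap}.

\subsection{Proof of Theorem \ref{th:ML}}
If the cells have the same possible labels, the general statement is contained in Lemma \ref{lem:single}.
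Otherwise, there are two adjacent cells and a label that is possible in only one of them,
say the right one.
Take $z$ in the interior of their common face.
The event $\sup_{u>r}\Lambda>\chi\sup_{u<r}\Lambda$ has probability tending to one as $r\to-\infty$.
Because the laws $P_{-r}$ are equivalent, it has positive probability for every $r$.
As shown in the proof of Lemma \ref{lem:single},
this is the limiting probability that the ML method puts the target $(r,z)$ in the left cell.
For $r>0$, the loss is then infinite.
So for all large $n$, $E[\ell_n(x)]=\infty$ on a set of positive measure.

Now let $M=1$ and $a<b$; the case $a>b$ follows by reflection.
Then $\chi\ge1$ and $k>0$.
By Eq.~\ref{eq:shift},
\begin{align}
\mathcal R(\psi^\ML)=aE[A;S_+<\chi S_-]\KL(\bar a\|\bar b)+bE[B;S_+>\chi S_-]\KL(\bar b\|\bar a).\label{eq:MLrisk}
\end{align}
We evaluate the two expectations by classical fluctuation arguments;
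see \cite{Pflug} for related results on the maximizer of $\Lambda$.

The variable $\zeta=\ln S_-$ is the supremum of a process with slope $-\delta$
and jumps of size $\lambda$ at rate $a$.
The Pollaczek-Khinchine formula \cite{Kyp} states that
\begin{align*}
E[e^{-s\zeta}]=\frac{ks}{\delta s-a(1-e^{-\lambda s})}\qquad(s>0).
\end{align*}
Consequently,
\begin{align}
E[\zeta]=\frac{a\lambda^2}{2k},\qquad E[e^{-\zeta}]=\frac{bk}{\delta^2},\qquad
E[(1+\zeta)e^{-\zeta}]=\frac{kb(b\delta-\lambda a^2)}{\delta^4}.\label{eq:PK}
\end{align}
For $u\ge0$, $\Lambda(u)$ is a martingale that has no upward jumps and tends to zero.
Hence $P_0(S_+>x)=1/x$ for $x\ge1$.
Weighting by this martingale changes $P_0$ into the law $P_\infty$, whose intensity is $a$ everywhere.
Under $P_\infty$, $\ln\Lambda$ has mean slope $k$.
Let $\tau_\beta$ be the first time at which it reaches $\beta\ge0$.
Wald's identity and Dynkin's formula give
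\begin{align*}
E_\infty[\tau_\beta]=\frac\beta k,\qquad
e^\beta-1=\frac{\delta^2}{b}E_\infty\Big[\int_0^{\tau_\beta}\Lambda(u)du\Big].
\end{align*}
By the Markov property at time $u$,
\begin{align*}
E[A;S_+<e^\beta]=E_\infty\Big[\int_0^{\tau_\beta}\{1-e^{-\beta}\Lambda(u)\}du\Big]
=\frac\beta k-\frac b{\delta^2}(1-e^{-\beta}).
\end{align*}
We put $\beta=\zeta+\ln\chi$, which is independent of $(A,S_+)$.
By Eq.~\ref{eq:PK}, the expectation is the expression in braces in Eq.~\ref{eq:ML1}.

For the second term, $E[B;S_+>\chi S_-]=\chi^{-1}E[B/S_-]=\chi^{-1}E[B;S_+>S_-]$.
Undoing the shift that led to Eq.~\ref{eq:shift}, we have
\begin{align*}
E[B;S_+>S_-]&=\int_0^\infty P_0\Big(\sup_{u>r}\Lambda>\sup_{u<r}\Lambda\Big)dr
=\int_0^\infty E\Big[\frac{\Lambda(r)}{\sup_{u<r}\Lambda}\Big]dr\\
&=\int_0^\infty E_\infty\Big[\frac1{\sup_{u<r}\Lambda}\Big]dr
=\frac1kE\Big[\int_0^\infty e^{-\max(\zeta,\beta)}d\beta\Big].
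\end{align*}
The last step uses $E_\infty[\tau_\beta]=\beta/k$,
which says that the running maximum of $\ln\Lambda$ on $[0,r]$ has mean occupation measure $d\beta/k$.
The right-hand side is $E[(1+\zeta)e^{-\zeta}]/k$.
Equations \ref{eq:MLrisk} and \ref{eq:PK} now prove Eq.~\ref{eq:ML1}.

\subsection{Proof of Corollary \ref{cor:order}}
An edge that does not change the labels contributes zero to every coefficient.
Let $\psi_0$ be the Bayes rule of Type II, and define
\begin{align*}
\Phi_z(A,B)=Aa\,\KL(\bar a\|\psi_0)+Bb\,\KL(\bar b\|\psi_0).
\end{align*}
For every label distribution $\psi$,
\begin{align}
Aa\,\KL(\bar a\|\psi)+Bb\,\KL(\bar b\|\psi)=\Phi_z(A,B)+(Aa+Bb)\KL(\psi_0\|\psi).\label{eq:pyth}
\end{align}
Where $\bar a\ne\bar b$, $\psi_0$ lies strictly between $\bar a$ and $\bar b$, so it differs from both ML rules.
It differs from the Bayes rule of Type III exactly where $\bar a\ne\bar b$ and $a\ne b$.
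With Eq.~\ref{eq:shift}, this proves all the comparisons of single-variable estimations.

It remains to consider the dependence on $\alpha$, for an edge that changes the labels.
By Eq.~\ref{eq:pos}, we may differentiate under the average, and Eq.~\ref{eq:eval} gives
\begin{align}
\frac d{d\alpha}\langle\ln H_\alpha\rangle=\Big\langle\frac{H_{Y|X}}{H_\alpha}\Big\rangle
=\int_\Gamma E[\Phi_z(A_\alpha,B_\alpha)]dz.\label{eq:deriv}
\end{align}
Let $0\le\alpha'<\alpha<1$.
We obtain the experiment $\alpha$ from the experiment $\alpha'$
by revealing each missing label independently with probability $(\alpha-\alpha')/(1-\alpha')$.
A label revealed on the right multiplies $\Lambda$ beyond that point by $\bar a_y/\bar b_y$,
whose conditional mean is at most one. The left side is similar.
So the conditional means of $A_\alpha$ and $B_\alpha$ are at most $A_{\alpha'}$ and $B_{\alpha'}$.
We apply Eq.~\ref{eq:pyth} in the experiment $\alpha$, taking for $\psi$ the rule $\psi_0$ of the experiment $\alpha'$.
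This gives $E[\Phi_z(A_\alpha,B_\alpha)]\le E[\Phi_z(A_{\alpha'},B_{\alpha'})]$.

Where $\bar a\ne\bar b$, equality requires $A_\alpha/B_\alpha=A_{\alpha'}/B_{\alpha'}$ almost surely.
However, with positive probability, the first positive point is unlabeled in the experiment $\alpha'$ and has $\bar a\ne\bar b$.
Given everything else, this point may remain unlabeled, or it may reveal a label with $\bar a_y\ne\bar b_y$.
Both outcomes have positive probability, and they give different values of $A_\alpha$ and the same $B_\alpha$.
So Eq.~\ref{eq:deriv} is strictly decreasing on $[0,1)$.
The term of the edge in Eq.~\ref{eq:c1} is the mean of this continuous function over $[0,\alpha]$.
It is therefore strictly decreasing, and it tends to the term in Eq.~\ref{eq:c2} as $\alpha\to0$.
The properties of $c_0(\alpha)$ in Section \ref{sec:prev} complete the proof.

\section{Discussion}
\label{sec:dis}
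\subsection{The Size of the Differences}
Let $M=J=1$, $d=0$ and $K=2$, and consider
\begin{align*}
p(x,1|\theta)=\frac1{4-2\theta},\qquad p(x,2|\theta)=\frac{1+2\cdot1\{x\ge\theta\}}{4-2\theta}.
\end{align*}
The coefficients do not depend on $\theta^*$.
Table \ref{tab:ex} shows the numerical values of the formulas.
If the second component vanishes to the left of $\theta$ instead,
the Bayes coefficients remain finite, and all ML errors are infinite.
\begin{table}[h]
\centering
\caption{Coefficients in the example, rounded to two decimal places}
\label{tab:ex}
\begin{tabular}{|c|c|c|c|}
\hline
& Type I & Type II & Type III\\
\hline
ML & 0.83 & 0.83 & 0.94\\
\hline
Bayes & 0.44 & 0.56 & 0.60\\
\hline
\end{tabular}
\end{table}

The advantage of the Bayes method does not disappear when the jump is small.
Let $M=1$ and $b_y=a_y(1+\varepsilon g_y)$,
where $g$ has mean $g_0>0$ and variance $g_0^2\,\omega^2>0$ under $\bar a$.
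As $\varepsilon\downarrow0$,
$\varepsilon^{-2}\eta_s(a_y,b_y)\to s(1-s)a_yg_y^2/2$,
and $H_{Y|X}/H_X$ is uniformly $O(1+t^2)$ by Eq.~\ref{eq:pos}.
So the Bayes terms of the edge tend to $\ln(1+\omega^2)$ for Type I and to $\omega^2$ for Types II and III.
These have the form of the regular formulas, with the edge counted as two smooth parameters.
In Eq.~\ref{eq:ML1}, each divergence is asymptotic to $\lambda^2\omega^2/2$,
and each of their multipliers is asymptotic to $3/(2\lambda^2)$.
The ML terms therefore tend to $3\omega^2/2$, which is 50 percent more than the Bayes terms for a single label.

\subsection{The Role of the Target's Own Observation}
Types II and III differ only in whether the factor $p(x|w)$ of the target enters the fit.
In a regular model, this factor is almost constant over the range of the posterior.
Near an edge, it takes two different values, $a$ and $b$,
and it changes the odds of the two sides by the factor $\chi$ in Eqs.~\ref{eq:Brule} and \ref{eq:MLrule}.
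This happens for exactly those targets whose label distribution is in doubt.

For $M=1$, Eq.~\ref{eq:gap} shows that ignoring this factor costs the Bayes method at most $1/n$ per edge, to leading order.
The maximum is attained when no label is possible on both sides.
The cost depends only on $\bar a$ and $\bar b$.
It can exceed the difference between the two methods.
If we fix distinct $\bar a$ and $\bar b$ with the same support and let $a/b\to0$,
then Eq.~\ref{eq:ML1} for Type II tends to zero, while Eq.~\ref{eq:gap} does not change.

Finally, no other method improves on $c^\Ba_{\rm II}$ on average.
The Bayes estimate of Type II is the conditional distribution of the label given all observations,
so it minimizes the $\varphi$-average of the error for every $n$.
If the assumptions hold for almost every $w^*$, Fatou's lemma shows that any method satisfies
\begin{align*}
\liminf_{n\to\infty}\,n\int D_{\rm II}(n)\varphi(w^*)dw^*\ge\int c^\Ba_{\rm II}\,\varphi(w^*)dw^*.
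\end{align*}

\section{Conclusion}
We have determined the leading errors of label estimation
in models whose densities jump across unknown axis-parallel edges.
In the Bayes method, each edge adds $\langle\ln(H_{XY}/H_X)\rangle$ to the log-determinant for Type I
and $\langle H_{Y|X}/H_X\rangle$ to the trace for Type II.
Whenever an edge changes the labels,
the Bayes method is more accurate than maximum likelihood even for one label in the sample.
Curved edges are not covered, and we have evaluated the ML terms in closed form only for $M=1$.

\section*{Appendix}
\subsection*{Proof of Lemma \ref{lem:env}}
By (A1), $p(x|w)$ is bounded above and away from zero, and
\begin{align}
|\ln p(x|w)-\ln p(x|w')|\le C|w-w'|+C\sum_j1\{\kappa_j(x)\in[\theta_j\wedge\theta'_j,\theta_j\vee\theta'_j]\}.\label{eq:lip}
\end{align}
The divergence $\KL(q\|p(\cdot|w))$ is comparable to $\int\{p(x|w)-q(x)\}^2dx$.
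By Eq.~\ref{eq:lip}, it is at most $C(|v-v^*|^2+|\theta-\theta^*|)$.
For $w$ near $w^*$, the slabs swept by the edges contribute at least $c|\theta-\theta^*|$ to the integral,
since $\int_{\Gamma_j}(a-b)^2dz>0$.
The rest of the cube contributes at least $c|v-v^*|^2-C|\theta-\theta^*|^2$,
since $I_X$ is positive definite.
Away from $w^*$, the integral is bounded below by continuity, compactness and (A2).
Hence, for a suitable $c_1>0$,
\begin{align*}
2c_1\rho\le-E[\ln\Lambda_{n,0}]\le C\rho\qquad\text{on }W.
\end{align*}

For $R\ge1$, let $\Xi_R$ be the supremum of $|\ln\Lambda_{n,0}-E[\ln\Lambda_{n,0}]|$ over $w\in W$ with $\rho\le R$.
We use the following maximal inequality \cite[Theorems 2.14.2 and 2.14.5]{VW}.
For a class of functions with envelope $\mathcal E$ and $L^2(q)$ bracketing numbers $N_{[\,]}(\varepsilon)$,
the supremum $\Xi$ of the absolute centered sums over $n$ observations satisfies, for $p\ge2$,
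\begin{align*}
\|\Xi\|_p\le C_p\Big\{\sqrt n\int_0^{\|\mathcal E\|_2}\sqrt{1+\ln N_{[\,]}(\varepsilon)}\,d\varepsilon+n^{1/p}\|\mathcal E\|_p\Big\}.
\end{align*}
By Eq.~\ref{eq:lip}, the class $\{\ln(p(\cdot|w)/q):\rho\le R\}$ has a bounded envelope with $\|\mathcal E\|_2^2\le CR/n$.
A box with sides $\varepsilon$ in $v$ and $\varepsilon^2$ in $\theta$ gives a bracket of size at most $C\varepsilon$.
Thus, $N_{[\,]}(\varepsilon)\le(C\sqrt{R/n}/\varepsilon)^{d+2J}$ in the range of integration,
and $\|\Xi_R\|_p\le C_p\sqrt R$. Define
\begin{align*}
T_n=\Xi_1+\sum_{l\ge0}(\Xi_{2^{l+1}}-c_12^l)_+.
\end{align*}
Then $|\ln\Lambda_{n,0}-E[\ln\Lambda_{n,0}]|\le c_1\rho+T_n$.
The $l$th summand is at most $\Xi_{2^{l+1}}^4/(c_12^l)^3$, whose $L^p$ norm is $O(2^{-l})$ uniformly in $n$.
This proves the lemma.

\subsection*{Proof of Lemma \ref{lem:local}}
Let $f_i(w)$ be the likelihood factor of the $i$th observation, labeled or unlabeled,
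calculated with its cell held at $\sigma(x_i,\theta^*)$.
Differentiating $\int p(x|w)dx=1$ at $w^*$, and including the boundary term of the moving edge, we obtain
\begin{align*}
E[\nabla_v\ln f_i]=0,\qquad E[\partial_{\theta_j}\ln f_i]=\delta_j.
\end{align*}
Also, $-E[\nabla_v^2\ln f_i]$ is $I_{XY}$ for $i\le m$ and $I_X$ for $i>m$.
By Taylor's formula and the law of large numbers, uniformly on bounded sets,
\begin{align*}
\sum_i\ln\frac{f_i(w)}{f_i(w^*)}=h^\top V_n-\frac12h^\top I_\alpha h+\sum_j\delta_ju_j+o_p(1).
\end{align*}

Let $N_{j,n}$ be the point process of the positions $n\{\kappa_j(x_i)-\theta_j^*\}$.
Each point is marked by the projection of $x_i$ on $\Gamma_j$, and by $y_i$ if $i\le m$ or $0$ if $i>m$.
For fixed $R$, there are $O_p(1)$ observations within $R/n$ of an edge.
With probability tending to one, none is within $R/n$ of two edges.
An observation that changes its cell multiplies the likelihood by $1+o(1)$ times its factor in Eq.~\ref{eq:Lambda}.
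Hence, uniformly on bounded sets,
\begin{align}
\Lambda_{n,m}(h,u)=\{1+o_p(1)\}\exp\Big(h^\top V_n-\frac12h^\top I_\alpha h\Big)\prod_j\Lambda_{j}^{(n)}(u_j),\label{eq:expand}
\end{align}
where $\Lambda_j^{(n)}$ is Eq.~\ref{eq:Lambda} evaluated on $N_{j,n}$.
We exclude here the values of $u$ at which an edge passes through an observation.
At these values the likelihood equals one of its one-sided limits, so they affect neither integrals nor suprema.

For $\xi\in R^d$ and continuous functions $g_j\ge0$ with compact support,
the expectation of $\exp\{i\xi^\top V_n-\sum_j\int g_jdN_{j,n}\}$ is a product over the observations.
The scores are bounded, and each observation contributes to $\int g_jdN_{j,n}$ with probability $O(1/n)$.
So the cross terms in each factor are $o(1/n)$.
The product therefore converges to $e^{-\xi^\top I_\alpha\xi/2}$ times the Laplace functionals of the Poisson processes of Section \ref{sec:limit}.
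Thus, $(V_n,N_{1,n},\dots,N_{J,n})$ converges in law, and the limits are independent.

Almost surely, the limiting points have distinct positions, avoid zero and the ends of any given intervals,
and have marks at which their factors are continuous.
The continuous mapping theorem gives the convergence of the integrals and suprema for bounded $Q$.
By Eq.~\ref{eq:super} and Lemma \ref{lem:env},
the part $\rho>R$ of each integral has conditional absolute mean at most $Ce^{T_n-cR}$,
and $\sup_{\rho>R}\Lambda_{n,0}\le e^{T_n-cR}$.
Letting $R\to\infty$ extends the convergence to unbounded $Q$.

Finally, a maximizer in (ii) has $\rho\le C(1+T_n)$ by Lemma \ref{lem:env}.
The additional factor can be absorbed into the $o_p(1)$ of Eq.~\ref{eq:expand}.
Maximizing that expression over $h$ gives $I_X^{-1}V_n+o_p(1)$, which completes the proof.

\end{document}
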